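# How Many Examples Single Out a Ball of Strings?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labelled sample *teaches* a ball for the edit distance if no other ball is consistent with it. Over a fixed alphabet of q ≥ 2 letters, we find the size of the smallest such sample, up to a constant factor, for every ball. Let the ball have centre o and radius r. Cut o into as few factors as possible, so that each factor matches a shifted copy of itself on all but r + 1 letters, and call N the number of factors. Then N/12 examples are necessary and 2N + q + 2 are sufficient, at most two of them positive. Hence Θ(1 + |o|/(r+1)) examples are needed for the worst centres and for almost all centres, whereas q + 4 suffice when o has a period of at most r + 1. The samples are built in time polynomial in |o| + r. By contrast, recognising whether a given sample teaches a given ball is coNP-complete for q ≥ 4.

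**Keywords:** Balls of strings, Edit distance, Teaching dimension, Characteristic samples, Membership queries.

## 1 Introduction

A finite sample can be said to determine a language in two ways:

- It is *characteristic* for a given Learner if that Learner returns the language whenever its data contain the sample [1]. Other languages may fit the data, and the bias of the Learner discards them.
- It is a *teaching set* if no other language of the class fits it [2, 3]. Every consistent Learner with hypotheses in the class then succeeds, and the data prove that its answer is right.

Both appear in the study of balls of strings by de la Higuera, Janodet and Tantini [4]. Take a ball with a centre of length n and radius r. If r ≤ n, three positive examples are characteristic for their Learner, which favours small radii. To make a Learner certain of its answer, they use a sample of Θ(q(n+r)) strings [4, proof of Theo. 9]. We ask how many examples certainty really requires, and which feature of the ball decides this number.

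We know of no earlier improvement of that sample, and of no lower bound. Balls of strings have been learnt from correction queries [5], which carry more information than labels. Teaching sets of individual concepts have been studied for threshold functions [6]. Balls in finite graphs have been studied in the non-clashing model [7], which does not require all other balls to be excluded.

The answer has two parts. First, q + 2 examples force every consistent ball to contain the whole target. Second, the cost of excluding the larger balls is governed by how repetitive the centre is at the scale of the radius. Thus large balls are the easy ones: when r ≥ εn, a constant number of examples replaces the linear number of [4].

Our measure of repetitiveness comes from the folklore longest repeated subsequence problem. It is a substitution-free relative of the *self-edit distance*, introduced by Cassis, Kociumaka and Wellnitz [8] to compute weighted edit distances. Our lower bound borrows their idea that two disjoint alignments with the same string yield an alignment of a string with itself.

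Section 2 gives the definitions. Sections 3 and 4 prove the upper and lower bounds. Section 5 draws consequences for particular centres, for the total length of samples and for queries. Section 6 deals with recognising teaching sets, and Section 7 concludes.

## 2 Definitions

### 2.1 Strings, Alignments and Balls

The alphabet Σ has q ≥ 2 letters, two of which are a and b. Asymptotic notation treats q as a constant. The empty string is λ. We write u[i] for the i-th letter of u, u[i..j] for a factor, and |u|_c for the number of occurrences of the letter c. We write u ⪯ v if u is a subsequence of v.

An *alignment* of u with x is a path from (0,0) to (|u|,|x|) with three kinds of edges:

- a *deletion* (i−1, j) → (i, j), which reads u[i];
- an *insertion* (i, j−1) → (i, j), which reads x[j];
- a *diagonal* edge (i−1, j−1) → (i, j), which reads both. It is a *match* if u[i] = x[j], and a *substitution* otherwise.

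Matches cost 0 and all other edges cost 1. Insertions and deletions are called *indels*. The edit distance d(u,x) is the least cost of an alignment, or equivalently the least number of single-letter edits turning u into x [9]. It is at least the difference of the lengths, with equality if one string is a subsequence of the other. Strings at distance 1 are *neighbours*.

The ball of centre o and radius r ∈ ℕ is B_r(o) = {x ∈ Σ* : d(o,x) ≤ r}. As q ≥ 2, distinct pairs (o,r) give distinct balls [5]. A ball is *good* if r ≤ |o| [4]. By the triangle inequality,

d(o,o′) ≤ r′ − r implies B_r(o) ⊆ B_{r′}(o′).  (1)

Throughout, n = |o|.

### 2.2 Teaching Sets

A *sample* S = ⟨X₊, X₋⟩ is a pair of finite sets of strings. We write ‖·‖ for the total length of the strings of a set or sample. A ball is *consistent* with S if it contains X₊ and is disjoint from X₋.

**Definition 1 (Teaching Set).** A sample is a *teaching set* for a ball B if B is the only ball consistent with it. We denote by Td(B) the least value of |X₊| + |X₋| over these samples.

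The competing balls may have any radius and a centre of any length. Both parts of a teaching set are nonempty. Indeed, without positive examples all but finitely many singletons are consistent, and without negative examples the radius can be increased.

### 2.3 The Defect of a String

**Definition 2 (Defect).** A *shift* of u is a sequence of pairs of positions (i₁,j₁), …, (i_m,j_m), with m ≥ 0, such that

i₁ < … < i_m,  j₁ < … < j_m,  and i_t < j_t for all t.

A pair (i,j) is *exact* if u[i] = u[j]. The *defect* δ(u) is the least value of |u| − m over the shifts whose pairs are all exact.

For u ≠ λ we have 1 ≤ δ(u) ≤ |u|, and δ(u) = 1 exactly when u is a power of a letter. If u has period p, the pairs (i, i+p) give δ(u) ≤ p.

**Definition 3.** For k ≥ 1, N_k(o) is the least N ≥ 1 such that o is a concatenation of N strings of defect at most k.

For o ≠ λ, N₁(o) is the number of runs of o, and N_k(o) ≤ ⌈n/k⌉.

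**Lemma 1.**
1. *If a shift of u has at least |u| − I pairs, then every factor v = u[g..h] contains both positions of at least |v| − I of these pairs. In particular δ(v) ≤ δ(u).*
2. *δ(uv) ≤ δ(u) + δ(v).*
3. *A factorisation achieving N_k(o), with an optimal shift of each factor, can be computed in time O(n²).*

*Proof.* (1) The first position of a string can only be the left member of a pair, so it belongs to at most one pair. The same holds symmetrically for the last position. Trimming u one letter at a time thus loses at most one pair per letter.

(2) Concatenate the two shifts.

(3) By item 1, it is optimal to remove repeatedly the longest prefix of defect at most k. The defect is computed by the usual table for the longest common subsequence of a string with itself, with matches (i,j) allowed only when i < j. Extending the table from a prefix of length ℓ − 1 to one of length ℓ takes time O(ℓ). So a factor of length ℓ is found in time O(ℓ²). □

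## 3 Small Teaching Sets

In this section, we prove the upper bound:

**Theorem 1.** *Every ball B_r(o) has a teaching set with at most 2 positive examples and at most 2N_{r+1}(o) + q negative examples. All have length at most n + r + 1, and they can be computed in time polynomial in n + r.*

When r ≥ 1, two positive examples are also necessary, since a sample with a single positive example x is consistent with B₀(x).

### 3.1 Forcing the Inclusion

The sample of [4] inserts every letter at every position of two longest strings of the ball, in order to detect unmatched letters of a competing centre. We first show how much can be deduced by testing a single position.

**Definition 4 (Anchor).** The *anchor* of B_r(o) is the sample

A₊ = {oaʳ, obʳ},  A₋ = {oaʳc : c ∈ Σ, c ≠ a} ∪ {obʳa}.

The strings of A₊ are at distance r from o, and the q strings of A₋ are at distance r + 1.

**Lemma 2.** *If B_{r′}(o′) is consistent with the anchor of B_r(o), then d(o,o′) ≤ r′ − r.*

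*Proof.* If o′ = λ, then r′ ≥ |oaʳ| = d(o,o′) + r.

Otherwise write o′ = vc with c ∈ Σ. Let e = a if c ≠ a, and e = b if c = a. Then e ≠ c, the string x = oeʳ is in A₊, and xc is in A₋. Take an optimal alignment of o′ with x. Its cost is at most r′.

Suppose that the last letter of o′ is not matched. By dropping its deletion, or by turning its substitution into an insertion, we get d(v,x) ≤ r′. Then d(vc,xc) ≤ r′, which contradicts xc ∈ A₋.

So this letter is matched. As c ≠ e, it is matched inside the prefix o of x. The last r edges of the alignment are therefore insertions, and removing them gives d(o′,o) ≤ r′ − r. □

Only the balls centred at the neighbours of o now remain to be excluded.

**Lemma 3.** *Let Y be a finite set that is disjoint from B_r(o) and meets B_{r+1}(o₁) for every neighbour o₁ of o. Then ⟨A₊, A₋ ∪ Y⟩ is a teaching set for B_r(o).*

*Proof.* The ball B_r(o) is consistent. Let B_{r′}(o′) be any consistent ball and put s = d(o,o′). By Lemma 2, s ≤ r′ − r.

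If s ≥ 1, some neighbour o₁ of o satisfies d(o₁,o′) = s − 1 ≤ r′ − (r+1). By (1), B_{r′}(o′) contains B_{r+1}(o₁), hence a string of Y, which is impossible. So o′ = o and r′ ≥ r. Finally r′ ≤ r, because the strings of A₋ are at distance r + 1 from o. □

### 3.2 Two Negative Examples per Factor

**Lemma 4.** *Let o = vuw with δ(u) ≤ r + 1 ≤ n. There are strings x and z, of lengths n − r − 1 and n + r + 1, such that for every position of the factor u:*
1. *x is a subsequence of the string obtained from o by deleting the letter at this position;*
2. *z is a supersequence of the string obtained from o by doubling this letter.*

*Proof.* Take a shift of u with m = |u| − δ(u) pairs, all exact, and let c_t = u[i_t] = u[j_t]. Cutting u at the positions i_t, and then at the positions j_t, gives

u = α₀ c₁ α₁ … c_m α_m = β₀ c₁ β₁ … c_m β_m.

Define

x′ = c₁ … c_m,  z′ = β₀α₀ c₁ β₁α₁ … c_m β_mα_m.

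Their lengths are |u| − δ(u) and |u| + δ(u). Let h be a position of u.

Embed x′ in u by sending c_t to i_t if i_t < h, and to j_t otherwise. In the second case j_t > i_t ≥ h. So the embedding is increasing and avoids h.

Next, put i₀ = j₀ = 0 and j_{m+1} = |u| + 1, and choose t such that j_t ≤ h < j_{t+1}. Then i_t < h. Cut z′ between β_t and α_t.

- The left part has the subsequence β₀c₁…c_tβ_t = u[1..j_{t+1}−1], which begins with u[1..h].
- The right part has the subsequence α_t c_{t+1}…c_mα_m = u[i_t+1..|u|], which ends with u[h..|u|].

Hence z′ is a supersequence of u with its h-th letter doubled.

It remains to take for x the prefix of vx′w of length n − r − 1, and for z the string vz′w padded with a's to length n + r + 1. □

**Algorithm 1: A Teaching Set for a Ball.**

```
Data: a centre o and a radius r
if r ≥ |o| then
    Y ← { a^(r+1+|o|_a), b^(r+1+|o|_b) }
else
    cut o into N_{r+1}(o) factors of defect at most r+1
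    Y ← the strings x and z of Lemma 4, for each factor
end
return ⟨A₊, A₋ ∪ Y⟩
```

*Proof (of Theo. 1).* The bounds on size, length and time follow from the construction and Lemma 1. We check that Y satisfies the hypothesis of Lemma 3. Let o₁ be a neighbour of o.

Suppose r < n. The strings of Y lie outside B_r(o) because of their lengths. If o₁ results from a deletion or a substitution at position h, take the string x of the factor containing h. Then x ⪯ o₁, so d(o₁,x) ≤ r + 1. If o₁ results from an insertion, let h be a position of o adjacent to it, and take the string z of the factor containing h. At most one substitution turns o₁ into o with its h-th letter doubled, and r insertions then give z. So d(o₁,z) ≤ r + 1.

Suppose r ≥ n. Whenever |v| ≤ M, we have d(v,c^M) = M − |v|_c. Indeed, each edit adds at most one c, and substitutions followed by insertions achieve this bound. Take M = r + 1 + |o|_c, which is at least n + 1. Then c^M is at distance r + 1 from o, and at distance at most r + 1 from o₁ if |o₁|_c ≥ |o|_c. One edit cannot remove both an a and a b, so this condition holds for c = a or for c = b. □

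E.g., over {a,b} and for every m ≥ 1, the ball B₁((ab)^m) is the only one that contains (ab)^m a and (ab)^m b and contains none of (ab)^{m−1}, (ab)^{m+1} and (ab)^m ba.

## 4 A Lower Bound for Every Ball

We now show that Algo. 1 is optimal on every input, up to a constant factor and the additive term q + 2.

**Theorem 2.** *Every teaching set for B_r(o) has at least N_{r+1}(o)/12 negative examples. If r < n, this holds even for samples that are only required to exclude the other good balls.*

For o = λ the theorem only asks for one negative example, so we assume n ≥ 1. Put k = r + 1 and N = N_k(o).

For each position h, fix a string o^h obtained from o by replacing o[h] with a different letter. The ball B_k(o^h) strictly contains B_r(o), so only a negative example can exclude it. For x ∉ B_r(o), let

H(x) = {h : x ∈ B_k(o^h)}.

The sets H(x), for x ∈ X₋, must cover all the positions. A single one can contain them all, so counting positions is not enough. We shall weight them instead.

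**Definition 5 (Weights).** Let ω(v) be the least sum of the defects of the factors, over all factorisations of v into factors of defect at most k. The *weight* of position h is

ν(h) = ω(o[1..h]) − ω(o[1..h−1]).

Clearly ω(vv′) ≤ ω(v) + ω(v′). By Lemma 1, ω does not increase when we pass to a factor. So the weights are nonnegative, their sum is ω(o), and

ν(g) + … + ν(h) ≤ ω(o[g..h]) for all g ≤ h.  (2)

**Lemma 5.** *ω(o) > (k+1)(N−1)/2.*

*Proof.* Take a factorisation into nonempty factors that achieves ω(o). Merge adjacent groups of factors as long as the defects in the merged group add up to at most k. By Lemma 1 each final group has defect at most k, so there are N′ ≥ N groups. Each contributes at least 1 to ω(o), and any two adjacent groups contribute at least k + 1. Thus ω(o) ≥ (k+1)N′/2 if N′ is even, and ω(o) ≥ (k+1)(N′−1)/2 + 1 if N′ is odd. □

The next lemma is the main step. It says that a negative example can only act on repetitive factors, and that it pays for them with its own edits.

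**Lemma 6.** *Let x ∉ B_r(o), let P be an optimal alignment of o with x, and let h ∈ H(x). Then P has a subpath Q that reads position h of o, and such that the factor u of o read by Q satisfies ω(u) ≤ 3·cost(Q).*

*Proof.* Since d(o^h,x) ≤ k and x ∉ B_r(o), we have k ≤ cost(P) ≤ k + 1. If P does not match o[h], take for Q the single edge that reads it. From now on, P matches o[h].

*A second alignment.* Take an optimal alignment of o^h with x, and view the same path as an alignment P′ of o with x. Only the edge reading position h can change its cost. So P′ has at most k indels and costs at most k + 1. Moreover, P′ does not match o[h]. Otherwise that edge would have been a substitution for o^h, and P′ would cost at most k − 1 = r.

Let U be the last common vertex of P and P′ whose first coordinate is less than h, and let V be their next common vertex. Let Q and Q′ be their subpaths from U to V. These align the same factor u of o, which includes position h, with the same factor y of x. They share no inner vertex. They share no edge either, since they would then both consist of the same edge reading position h.

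Let γ and γ′ be their costs. Replacing Q′ by Q in P′ gives an alignment of o with x, whose cost must be at least k. Hence γ′ ≤ γ + 1.

Write del and ins for the numbers of deletions and insertions. Both paths satisfy del − ins = |u| − |y|, so we may put

I = del(Q) + ins(Q′) = ins(Q) + del(Q′).

Together the paths have 2I indels and, say, s substitutions. They are distinct, so I ≥ 1. Also 2I ≤ (k+1) + k, and 2I + s = γ + γ′. Therefore

1 ≤ I ≤ k,  2I + s ≤ 2k + 2,  2I + s ≤ 2γ + 1,  I ≤ γ,  (3)

where the last inequality follows from the previous one.

*A shift of u.* At least |y| − ins(Q) − ins(Q′) = |u| − I letters of y are read by a diagonal edge in both paths. Each of them gives two positions of u, one from each path. These positions differ, since the paths share no edge.

The smaller position always comes from the same path. Otherwise the two paths, drawn in the plane, would meet between two such letters. Edges of the grid meet only at vertices, so Q and Q′ would share an inner vertex.

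We thus obtain a shift of u with at least |u| − I pairs. At most s of them are inexact, because an inexact pair involves a substitution in one of the paths.

*Cutting u.* The defect of u may exceed k. Put g = k − I + 1. By (3), g ≥ 1 and s ≤ 2g. List the inexact pairs in order. Cut u just after the left position of the g-th one, and just after the left position of the 2g-th one, when these exist. This makes e ≤ 2 cuts and e + 1 factors.

A pair used for cutting lies inside no factor, so each factor contains at most g − 1 inexact pairs. By Lemma 1, after discarding these, the defect of a factor is at most I plus the number of inexact pairs it contained. This is at most I + g − 1 = k. Summing over the factors and using (3), we get

ω(u) ≤ (e+1)I + s − e ≤ 3I + s − 2 ≤ (2γ+1) + γ − 2 < 3γ. □

**Lemma 7.** *For every x ∉ B_r(o), the set H(x) has weight at most 6(k+1).*

*Proof.* Assume H(x) is nonempty, and fix an optimal alignment P of o with x. Its cost is at most k + 1. Lemma 6 gives a subpath of P for each h ∈ H(x). Keep a minimal subfamily with the same union of edges.

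Among three intervals with a common point, one lies in the union of the other two. So each edge of P belongs to at most two of the subpaths kept, and their costs add up to at most 2(k+1). The factors they read cover H(x). We conclude by (2) and Lemma 6. □

*Proof (of Theo. 2).* Let m be the number of negative examples x with H(x) ≠ ∅. These sets cover all positions, so Lemmata 5 and 7 give

6(k+1)m ≥ ω(o) > (k+1)(N−1)/2.

Thus 12m > N − 1, that is, 12m ≥ N. Only the balls B_k(o^h) were used as competitors, and they are good when r < n. □

## 5 Consequences

### 5.1 Typical and Periodic Centres

A nonempty string is *primitive* if it is not a power of a shorter one. Its rotations are then pairwise distinct.

**Theorem 3.**
1. *For n ≥ 1, Td(B_r(o)) ≤ 2⌈n/(r+1)⌉ + q + 2.*
2. *All but a fraction q^(−n/3) of the centres of length n satisfy Td(B_r(o)) ≥ n/(240(r+1)) for every r.*
3. *If r ≥ (1 − 1/q)n, or if o has a period of at most r + 1, then Td(B_r(o)) ≤ q + 4.*
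4. *If o is a power of a primitive string of length p ≥ r + 2, then Td(B_r(o)) ≥ n/(24p²).*

*Proof.* (1) follows from Theo. 1.

(2) Let j = ⌊n/20⌋. A string of defect at most j has a shift with exactly n − j pairs, all exact. The string is determined by the set of left positions, the set of right positions, and the letters at the j positions that are not right positions. Indeed, every other letter copies an earlier one.

The binary entropy of 1/20 is less than 0.29, so there are at most 2^(0.58n)·q^(n/20) ≤ q^(2n/3) such strings. For every other centre, Lemma 1 gives (r+1)N_{r+1}(o) ≥ δ(o) > n/20, and Theo. 2 applies.

(3) Pairing each occurrence of a most frequent letter with the next one gives δ(o) ≤ (1 − 1/q)n + 1. So N_{r+1}(o) = 1 in both cases.

(4) Let k = r + 1 < p. Take a factor u of o with a shift of at least |u| − k pairs, all exact. The sequences i_t − t and j_t − t are nondecreasing, with values in [0, k−1] and [1, k] respectively. So the pairs form at most 2k − 1 stretches on which both sequences are constant.

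A stretch of p pairs would give two equal factors of o of length p, at an offset between 1 and k < p. This contradicts primitivity. Hence |u| ≤ k + (2k−1)(p−1) ≤ 2p², so N_k(o) ≥ n/(2p²), and Theo. 2 applies. □

One unit of radius can therefore change the order of growth. Over {a,b}, the ball B₁((aab)^m) needs Θ(m) examples, while B₂((aab)^m) needs at most six.

### 5.2 Total Length

In grammatical inference, samples are usually measured by their total length. Algo. 1 is also optimal for this measure, up to a constant factor.

**Theorem 4.** *Over a fixed alphabet, the least total length of a teaching set for B_r(o) is Θ((n+r+1)·N_{r+1}(o)).*

**Lemma 8.** *Suppose that B_r(o) is consistent with ⟨X₊, X₋⟩, where X₊ ≠ ∅ and ‖X₊‖ < n. Then r ≥ 1, and B_{r−1}(o₁) is consistent too, for some string o₁ obtained by deleting one letter of o.*

*Proof.* Align o optimally with each string of X₊. These alignments have fewer than n diagonal edges altogether, so some position of o is deleted in all of them. Hence r ≥ 1. Removing this position gives a string o₁ with X₊ ⊆ B_{r−1}(o₁). By (1), B_{r−1}(o₁) ⊆ B_r(o), so this ball avoids X₋. □

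*Proof (of Theo. 4).* The upper bound comes from Theo. 1. For the lower bound, let N = N_{r+1}(o) and take a teaching set.

- If r + 1 ≤ n/2, the proof of Theo. 2 gives at least N/12 examples, each within distance r + 1 of some o^h. Each has length at least n/2.
- If n/2 < r + 1 ≤ n, then N ≤ 2, and ‖X₊‖ ≥ n by Lemma 8.
- If r ≥ n, then N = 1. A negative example x has length at least r + 1, because d(o,x) ≤ max(n,|x|). □

### 5.3 Queries

Suppose that a Learner holds a hypothesis B_r(o) and can ask membership queries about an unknown target ball. To *verify* the hypothesis is to decide whether it equals the target.

**Theorem 5.** *Let N = N_{r+1}(o).*
1. *The hypothesis can be verified with 2N + q + 2 non-adaptive membership queries, which also yield a counterexample when it is wrong.*
2. *An adaptive randomised algorithm that verifies it with probability at least 2/3, for every target ball, makes at least N/36 queries in the worst case.*

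*Proof.* (1) Query the strings returned by Algo. 1.

(2) At least one query is needed, so assume N ≥ 2. Let the algorithm make at most m queries. Draw h with probability ν(h)/ω(o). Fix the coins and consider the run with target B_r(o). The run with target B_k(o^h) is identical unless h ∈ H(x) for some query x ∉ B_r(o) of the first run. By Lemmata 5 and 7, this has probability less than 12m/(N−1). The two acceptance probabilities must differ by at least 1/3, so 36m > N − 1, that is, 36m ≥ N. □

## 6 Recognising Teaching Sets

Nearly optimal teaching sets are easy to build, but arbitrary ones are hard to check.

**Name:** Teaching Set (Ts)
**Instance:** A pair (o,r) and a sample S
**Question:** Is S a teaching set for B_r(o)?

**Theorem 6.** *For every fixed alphabet with q ≥ 4, Problem Ts is coNP-complete.*

*Proof.* We first show membership in coNP. If B_r(o) is inconsistent with S, or if a part of S is empty, the answer is No. Otherwise, a witness for No is another consistent ball B_{r′}(o′). By applying Lemma 8 repeatedly, we may assume |o′| ≤ max(‖X₊‖, n+1). Each shortened centre is still longer than o, so the ball remains different from B_r(o). Also r′ < max(|o′|,|x|) for any x ∈ X₋. The witness thus has polynomial size.

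For hardness, we adapt the reduction of [4, Lemma 2] by planting one solution. Given x₁, …, x_m ∈ {a,b}* and an integer K, it is NP-complete to decide whether these strings have a common subsequence of length at least K [10]. We may assume that m ≥ 2, that x₁ is a longest string, and that 1 ≤ K ≤ L = |x₁|. With two further letters c and e, put

y₁ = c^K x₁,  y_i = x_i e^(L−|x_i|) c^K for i ≥ 2.

The common subsequences of the y_i are those of the x_i, together with the strings c^j for j ≤ K. They contain no e and have length at most L.

Let X₊ = {y₁, …, y_m}. Let X₋ consist of e^(L+1) and of all the strings obtained by inserting one letter in some y_i.

Let B_{r′}(o′) be consistent. If an optimal alignment of o′ with y_i left a letter of o′ unmatched, inserting this letter at the corresponding place of y_i would give a negative example inside the ball. So o′ ⪯ y_i for every i, and the examples then force r′ = L + K − |o′|.

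Conversely, any ball of this form contains X₊ and no string of length L + K + 1. As d(o′, e^(L+1)) = L + 1, it avoids e^(L+1) exactly when |o′| ≥ K.

The consistent balls therefore correspond to the common subsequences of the y_i of length at least K. So the sample teaches B_L(c^K) if and only if the x_i have no common subsequence of length at least K. □

## 7 Conclusion

The table sums up our results for a fixed alphabet, with N = N_{r+1}(o).

| Quantity | Value | Reference |
|---|---|---|
| Examples, for every ball | between N/12 and 2N + q + 2 | Theo. 1, 2 |
| Positive examples, for r ≥ 1 | exactly 2 | Sect. 3 |
| Examples, for worst and typical centres | Θ(1 + n/(r+1)) | Theo. 3 (1, 2) |
| Examples, for r ≥ (1 − 1/q)n or period ≤ r + 1 | at most q + 4 | Theo. 3 (3) |
| Total length | Θ((n+r+1)N) | Theo. 4 |
| Membership queries for verification | Θ(N) | Theo. 5 |
| Recognising a teaching set, for q ≥ 4 | coNP-complete | Theo. 6 |

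The dependence on q cannot be removed altogether. For each letter c, the ball B₁(c) consists of B₁(λ) and of the strings of length 2 that contain c. So B₁(λ) needs at least q/2 negative examples, although N = 1. We do not know whether a term depending on q is needed for good balls, nor whether Td(B_r(o)) can be computed exactly in time polynomial in n + r.
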